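# A Short Proof of a Strong Convergence Criterion for Inertial-Like Subgradient Extragradient Methods

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ceng, Petruşel, Wen and Yao studied two methods for finding a solution of a variational inequality in a real Hilbert space that is also fixed by an asymptotically nonexpansive mapping $T$ and by a strict pseudocontraction. The operator of the inequality is Lipschitzian, pseudomonotone and sequentially weakly continuous. Assuming that a common solution exists, that the parameters obey certain control conditions and that $T^nx_n-T^{n+1}x_n\to0$, they characterized strong convergence of the iterates $x_n$. We give a short, self-contained proof of their criterion, based on one estimate that covers both methods. Several of the original hypotheses are not needed. In particular, the viscosity mapping may be any contraction.

**Keywords:** subgradient extragradient method; pseudomonotone variational inequality; asymptotically nonexpansive mapping; strict pseudocontraction; viscosity approximation

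**MSC:** 47H05; 47H09; 47H10; 47J25

## 1. Introduction

Let $H$ be a real Hilbert space, let $C\subset H$ be nonempty, closed and convex, and write $P_C$ for the metric projection onto $C$. The variational inequality for a mapping $A:H\to H$ asks for a point $q\in C$ with

$$\langle Aq,x-q\rangle\ge0,\quad\forall x\in C.\tag{1}$$

Its solution set is written $\mathrm{VI}(C,A)$. The extragradient method of Korpelevich [1], from 1976, approaches (1) by projecting twice onto $C$ in each iteration. In 2011, Censor et al. [2] showed that a half-space can replace $C$ in the second projection. Kraikaew and Saejung [3] obtained a strongly convergent variant of Halpern type. Thong and Hieu [4] combined the half-space method with inertia, a line search and a fixed-point constraint.

Two kinds of fixed-point constraints occur below. A mapping $T:H\to H$ is *asymptotically nonexpansive* if there are numbers $\theta_n\ge0$ tending to $0$ such that

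$$\|T^nx-T^ny\|\le(1+\theta_n)\|x-y\|,\quad\forall x,y\in H,\ n\ge1.$$

A mapping $S:H\to H$ is a *$\zeta$-strict pseudocontraction*, where $0\le\zeta<1$, if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\zeta\|(I-S)x-(I-S)y\|^2,\quad\forall x,y\in H.$$

In 2019, Ceng, Petruşel, Wen and Yao [5] proposed two inertial-like methods for finding a point of $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$, where Fix denotes the fixed-point set. As in Moudafi's viscosity method [6], a $\delta$-contraction $f$ selects the point $x^*\in\Omega$ that solves the hierarchical variational inequality

$$\langle f(x^*)-x^*,q-x^*\rangle\le0,\quad\forall q\in\Omega.\tag{2}$$

Their Theorems 1 and 2 give a necessary and sufficient condition for $x_n\to x^*$, provided that $T^nx_n-T^{n+1}x_n\to0$. Ceng and Yuan [7] treated related methods for finitely many nonexpansive mappings and a strict pseudocontraction.

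We reprove both theorems of [5] under the weaker assumptions listed in Section 3. The only earlier proof known to us is the original one, and we shorten it in three places.

- **Boundedness.** The induction in [5] is replaced by one line. The conditions of the criterion bound $(I-f)x_n$, and hence $x_n$.
- **The main estimate.** The viscosity term enters twice, with opposite signs, and we let the two contributions partly cancel. One inequality then replaces the two recursions derived for each method in [5]. The restrictions involving $1-2\delta$ disappear.
- **Weak cluster points.** In [5], a test point is perturbed along $Ay_k/\|Ay_k\|^2$, which requires auxiliary tolerances and indices and a lower bound for $\|Ay_k\|$. This device appears in Vuong [8] and is still in use [9,10]. We use one fixed test point in $C$ instead.

The remaining ingredients are classical. We credit them where they occur and include their proofs, so that only elementary Hilbert space facts and Banach's contraction principle are assumed.

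## 2. Preliminaries

The arrows $\to$ and $\rightharpoonup$ stand for strong and weak convergence. The mapping $A$ is *pseudomonotone on $C$* if, for all $x,y\in C$,

$$\langle Ax,y-x\rangle\ge0\ \Rightarrow\ \langle Ay,y-x\rangle\ge0.$$

It is *sequentially weakly continuous on $C$* if $Ay_k\rightharpoonup Aq$ whenever $y_k\in C$ and $y_k\rightharpoonup q$. We use three standard facts, in which $D\subset H$ is nonempty, closed and convex, $a,b,w\in H$ and $\lambda\in[0,1]$:

- **(P1)** $P_D$ is nonexpansive, and $y=P_Dw$ if and only if $y\in D$ and $\langle w-y,x-y\rangle\le0$ for all $x\in D$;
- **(P2)** $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$;
- **(P3)** $\|\lambda a+(1-\lambda)b\|^2=\lambda\|a\|^2+(1-\lambda)\|b\|^2-\lambda(1-\lambda)\|a-b\|^2$.

The first lemma adapts the line-segment argument of Minty [11]. That argument was applied to weakly convergent sequences by Brézis [12] and to pseudomonotone mappings by Cottle and Yao [13].

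**Lemma 1.** *Let $A$ be continuous, pseudomonotone and sequentially weakly continuous on $C$. Then $\mathrm{VI}(C,A)$ is closed and convex. If $y_k\in C$, $y_k\rightharpoonup q$ and $\liminf_k\langle Ay_k,x-y_k\rangle\ge0$ for every $x\in C$, then $q\in\mathrm{VI}(C,A)$.*

**Proof.** Consider any $q\in C\setminus\mathrm{VI}(C,A)$, and choose $x\in C$ with $\langle Aq,x-q\rangle<0$. By continuity, there is $t\in(0,1)$ such that $b=q+t(x-q)\in C$ satisfies $\langle Ab,b-q\rangle<0$. Thus $q$ lies in the open half-space $U=\{y:\langle Ab,b-y\rangle<0\}$, and pseudomonotonicity gives

$$\langle Ay,b-y\rangle<0,\quad\forall y\in U\cap C.$$

In particular, $U$ contains no solution. So $\mathrm{VI}(C,A)$ is obtained from $C$ by removing open half-spaces, and is closed and convex.

If $y_k\in C$ converges weakly to this $q$, then $y_k\in U$ for large $k$, and hence

$$\langle Ay_k,x-y_k\rangle<\langle Ay_k,x-b\rangle\to(1-t)\langle Aq,x-q\rangle<0.$$

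Since $C$ is weakly closed, this proves the second assertion. □

The next lemma is well known; see [14,15] for $T$ and [16] for $S$. The proof is the usual expansion of a square, as in Opial [17].

**Lemma 2.** *Let $R:H\to H$ be a $\zeta$-strict pseudocontraction or an asymptotically nonexpansive mapping. Then $\mathrm{Fix}(R)$ is closed and convex. If $s_k\rightharpoonup q$ and $s_k-Rs_k\to0$, then $Rq=q$.*

**Proof.** We prove the last assertion with weak convergence replaced by the weaker condition

$$M:=\sup_k\|s_k-q\|<\infty,\qquad\limsup_k\,\langle h,s_k-q\rangle\ge0\quad\forall h\in H.\tag{3}$$

Fix $m\ge1$ and put $h_m=q-R^mq$. Since $R$ is Lipschitzian, $s_k-R^ms_k\to0$. Therefore, as $k\to\infty$,

$$\|R^ms_k-R^mq\|^2-\|s_k-q\|^2=\|h_m\|^2+2\langle h_m,s_k-q\rangle+o(1).$$

By (3), the upper limit of the left side is at least $\|h_m\|^2$. For a strict pseudocontraction this gives $\|h_1\|^2\le\zeta\|h_1\|^2$, so $Rq=q$. For an asymptotically nonexpansive mapping it gives $\|h_m\|^2\le\theta_m(2+\theta_m)M^2$. Then $R^mq\to q$, so $Rq=\lim_mR^{m+1}q=q$.

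Condition (3) also holds when $s_k$ alternates between two fixed points and $q$ is their midpoint. Thus $\mathrm{Fix}(R)$ is midpoint convex. It is closed by continuity, and hence convex. □

## 3. Main Results

The following assumptions are in force throughout this section.

- $T:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$, and $S:H\to H$ is a $\zeta$-strict pseudocontraction.
- $A:H\to H$ is $L$-Lipschitzian on $H$, and is pseudomonotone and sequentially weakly continuous on $C$.
- $f:H\to H$ is a $\delta$-contraction with $\delta\in[0,1)$.
- $\Omega=\mathrm{Fix}(T)\cap\mathrm{Fix}(S)\cap\mathrm{VI}(C,A)$ is nonempty.
- The parameters $\sigma_n,\beta_n,\gamma_n\in[0,1]$ and $\alpha_n,\delta_n\in(0,1]$ satisfy:

  (i) $\sup_n\sigma_n/\alpha_n<\infty$ and $\beta_n+\gamma_n+\delta_n=1$;

  (ii) $\alpha_n\to0$, $\sum_n\alpha_n=\infty$ and $\theta_n/\alpha_n\to0$;

  (iii) $(\gamma_n+\delta_n)\zeta\le\gamma_n$ and $\liminf_n\delta_n>0$.

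By Lemmas 1 and 2, $\Omega$ is closed and convex. By (P1), the solutions of (2) are the fixed points of the contraction $P_\Omega\circ f$. Hence (2) has exactly one solution $x^*$.

We state the two methods together. The first choice of $v_n$ below gives Algorithm 3 of [5], and the second gives Algorithm 4 of [5].

> **Algorithm 1:** Inertial-like subgradient extragradient methods (see [5]).
>
> **Initialization:** Choose $x_0,x_1\in H$, $\gamma>0$ and $l,\mu\in(0,1)$.
>
> **Iterative Steps:** For $n\ge1$, do the following.
>
> *Step 1.* Set $w_n=T^nx_n+\sigma_n(x_n-x_{n-1})$. Take the largest $\tau_n\in\{\gamma,\gamma l,\gamma l^2,\dots\}$ for which $y_n=P_C(w_n-\tau_nAw_n)$ satisfies
> $$\tau_n\|Aw_n-Ay_n\|\le\mu\|w_n-y_n\|.\tag{4}$$
>
> *Step 2.* With $C_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$, set
> $$u_n=P_{C_n}(w_n-\tau_nAy_n),\qquad z_n=(1-\alpha_n)u_n+\alpha_nf(x_n).$$
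>
> *Step 3.* With $v_n=T^nx_n$ or $v_n=T^nw_n$, set
> $$x_{n+1}=\beta_nv_n+\gamma_nu_n+\delta_nSz_n.$$

We first record the standard estimates for one subgradient extragradient step (cf. [2,4,5]).

**Lemma 3.** *The line search terminates, and $\tau_n\ge\tau_*:=\min\{\gamma,\mu l/L\}$. With $r_n=\|w_n-y_n\|^2+\|y_n-u_n\|^2$, we have*

$$\|u_n-p\|^2\le\|w_n-p\|^2-(1-\mu)r_n,\quad\forall p\in\mathrm{VI}(C,A),\tag{5}$$

$$\langle Ay_n,x-y_n\rangle\ge-\frac{1+\mu}{\tau_*}\|w_n-y_n\|\,\|x-y_n\|,\quad\forall x\in C.\tag{6}$$

**Proof.** Every trial step of size at most $\mu/L$ passes the test (4). So the search terminates, and either $\tau_n=\gamma$ or $\tau_n/l>\mu/L$. By (P1), $C\subset C_n$; that is, $\tau_n\langle Aw_n,x-y_n\rangle\ge\langle w_n-y_n,x-y_n\rangle$ for $x\in C$. Together with (4), this gives (6).

Next, (P1), the inclusion $u_n\in C_n$ and pseudomonotonicity give, respectively,

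$$\langle w_n-\tau_nAy_n-u_n,u_n-p\rangle\ge0,\quad\langle w_n-\tau_nAw_n-y_n,y_n-u_n\rangle\ge0,\quad\tau_n\langle Ay_n,y_n-p\rangle\ge0.$$

Twice their sum reads

$$\|w_n-p\|^2-\|u_n-p\|^2-r_n+2\tau_n\langle Ay_n-Aw_n,y_n-u_n\rangle\ge0.$$

By (4), the last term is at most $\mu r_n$. This proves (5). □

**Theorem 1.** *Under the assumptions of this section, let $\{x_n\}$ be generated by Algorithm 1 with either choice of $v_n$, and suppose that $T^nx_n-T^{n+1}x_n\to0$. Then $x_n$ converges strongly to the unique solution $x^*\in\Omega$ of (2) if and only if*

$$\text{(a) }\ x_n-x_{n+1}\to0,\qquad\text{(b) }\ x_n-T^nx_n\to0,\qquad\text{(c) }\ \sup_n\|(T^n-f)x_n\|<\infty.$$

**Proof.** Write $p=x^*$ and $a_n=\|x_n-p\|^2$. If $x_n\to p$, then $\|T^nx_n-p\|\le(1+\theta_n)\|x_n-p\|\to0$ and $f(x_n)\to f(p)$, so (a)–(c) hold. Conversely, assume (a)–(c).

**Step 1. Boundedness.** By (b) and (c), $\{x_n\}$ is bounded, because

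$$(1-\delta)\|x_n-p\|\le\|(I-f)x_n-(I-f)p\|\le\|x_n-T^nx_n\|+\|(T^n-f)x_n\|+\|p-f(p)\|.$$

By (a), (i) and (ii), both $\sigma_n\|x_n-x_{n-1}\|$ and $\theta_n$ are $o(\alpha_n)$. Since $T^n$ fixes $p$ and is $(1+\theta_n)$-Lipschitzian, it follows, with (b), that for either choice of $v_n$,

$$w_n-x_n\to0,\qquad v_n-x_n\to0,\qquad\max\{\|w_n-p\|^2,\|v_n-p\|^2\}\le a_n+o(\alpha_n).\tag{7}$$

By (5), $u_n$ is bounded. Hence so are $z_n$ and $g_n:=f(x_n)-u_n$.

**Step 2. The main estimate.** Put $\bar x_n=\beta_nv_n+\gamma_nz_n+\delta_nSz_n$, so that

$$z_n=u_n+\alpha_ng_n,\qquad x_{n+1}=\bar x_n-\gamma_n\alpha_ng_n.\tag{8}$$

By (iii), $\lambda=\gamma_n/(\gamma_n+\delta_n)$ is at least $\zeta$. As in Browder and Petryshyn [18], (P3) and the defining inequality of $S$ give

$$\|\lambda z_n+(1-\lambda)Sz_n-p\|^2\le\|z_n-p\|^2-(1-\lambda)(\lambda-\zeta)\|z_n-Sz_n\|^2\le\|z_n-p\|^2.$$

By convexity, then,

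$$\|\bar x_n-p\|^2\le\beta_n\|v_n-p\|^2+(\gamma_n+\delta_n)\|z_n-p\|^2.$$

Applying (P2) to the two identities in (8) yields

$$\|z_n-p\|^2\le\|u_n-p\|^2+2\alpha_n\langle g_n,z_n-p\rangle,\qquad a_{n+1}\le\|\bar x_n-p\|^2-2\gamma_n\alpha_n\langle g_n,x_{n+1}-p\rangle.$$

Combining the last three inequalities with (5) and (7), we obtain

$$a_{n+1}\le a_n-(1-\mu)\delta_nr_n+2\alpha_n\big\langle g_n,\ \delta_n(z_n-p)+\gamma_n(z_n-x_{n+1})\big\rangle+o(\alpha_n).\tag{9}$$

**Step 3. Weak cluster points.** The inner product in (9) is bounded, and $a_n-a_{n+1}\to0$ by (a) and Step 1. Since $\alpha_n\to0$ and $\liminf_n\delta_n>0$, (9) forces $r_n\to0$. By (7) and (8), each of $v_n,w_n,y_n,u_n,z_n$ is therefore $x_n+o(1)$ in norm. So is $Sz_n$, because

$$\delta_n(Sz_n-x_n)=(x_{n+1}-x_n)-\beta_n(v_n-x_n)-\gamma_n(u_n-x_n)\to0.$$

Suppose that $x_{n_k}\rightharpoonup q$. Then $y_{n_k}$, $z_{n_k}$ and $T^{n_k}x_{n_k}$ also converge weakly to $q$. Lemma 1 and (6) give $q\in\mathrm{VI}(C,A)$. We have just shown that $(I-S)z_n\to0$, and $(I-T)T^nx_n\to0$ by hypothesis, so Lemma 2 gives $Sq=Tq=q$. Thus every weak cluster point of the bounded sequence $\{x_n\}$ lies in $\Omega$, and (2) implies

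$$\limsup_n\,\langle f(p)-p,x_n-p\rangle\le0.\tag{10}$$

**Step 4. Strong convergence.** By Step 3 and (a), the inner product in (9) equals $\delta_n\langle f(x_n)-x_n,x_n-p\rangle+o(1)$. Since $\langle f(x_n)-f(p),x_n-p\rangle\le\delta a_n$, we get

$$a_{n+1}\le a_n+2\alpha_n\delta_n\big[-(1-\delta)a_n+\langle f(p)-p,x_n-p\rangle+o(1)\big].\tag{11}$$

We finish as in the proof of Xu's lemma [19]. Put $t_n=2(1-\delta)\alpha_n\delta_n$, so that $t_n\to0$ and $\sum_nt_n=\infty$. Given $\varepsilon>0$, (10) and (11) provide $N$ such that $t_n\le1$ and $a_{n+1}-\varepsilon\le(1-t_n)(a_n-\varepsilon)$ for all $n\ge N$. Hence

$$a_{n+1}-\varepsilon\le(a_N-\varepsilon)\prod_{j=N}^n(1-t_j)\to0.$$

As $\varepsilon$ is arbitrary, $a_n\to0$. □

**Remark 1.** The hypotheses of [5] imply those of this section, so Theorem 1 contains Theorems 1 and 2 of [5]. The following hypotheses of [5] were not used:

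- boundedness of $A(C)$, and pseudomonotonicity of $A$ outside $C$;
- $f(H)\subset C$ and $\delta<\frac12$;
- $\gamma_n<(1-2\delta)\delta_n$ and $\liminf_n((1-2\delta)\delta_n-\gamma_n)>0$;
- $\liminf_n\beta_n>0$.

We close with an example of data that are admissible here but not in [5]. Let $H=\mathbf R$, $C=[-1,\infty)$ and

$$Ax=x+2\sin x,\qquad T=P_C,\qquad Sx=-4x,\qquad f(x)=\tfrac34x+1.$$

The mapping $A$ is $3$-Lipschitzian, and it is pseudomonotone because $Ax$ has the sign of $x$. The mapping $T$ is nonexpansive and satisfies $T^{n+1}=T^n$. The least admissible constant for $S$ is $\zeta=\frac35$, and $\Omega=\{0\}$. Conditions (i)–(iii) hold with

$$\theta_n=0,\qquad\alpha_n=\sigma_n=\tfrac1{n+1},\qquad(\beta_n,\gamma_n,\delta_n)=\left(\tfrac16,\tfrac12,\tfrac13\right).$$

Hence Theorem 1 applies. No choice of parameters brings this example under [5], whose conditions force $\zeta\le\gamma_n/(\gamma_n+\delta_n)<\frac12$.
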